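\documentclass[reqno]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\RC}{\mathrm{RatioCut}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An All-or-Nothing Law for\\ Randomly Initialized Ratio Cut Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steepest descent for the tight relaxation of the ratio cut problem is known to approach critical points, and it is often started from random data. We ask which cut it then returns. On every graph with $n$ vertices and degrees $D\pm\Delta$ we prove that, with high probability, either no label ever changes or the ratio cut falls from about $D$ to $O(\Delta+\sqrt{D\log n})$. This bound is sharp. On graphs with two well separated clusters the second case is exact recovery, and we compute its limiting probability.
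\end{abstract}

\section{Introduction}

Consider a connected similarity graph on $V=\{1,\ldots,n\}$ with symmetric weights $w_{i,j}\in[0,1]$ and $w_{i,i}=0$. Write $w(X,Y)=\sum_{i\in X,j\in Y}w_{i,j}$ and $\cut(X)=w(X,X^c)$. The ratio cut \cite{HK} and its tight relaxation are
$$
\RC(S)=\frac{\cut(S)}{|S|}+\frac{\cut(S)}{|S^c|},\qquad
E(f)=\frac{T(f)}{\|P_0f\|_1},\qquad T(f)=\frac12\sum_{i,j}w_{i,j}|f_i-f_j|,
$$
where $P_0f=f-m(f)$ removes the mean. They are related by $\RC(S)=2E(\chi_S)$. Several algorithms minimize relaxations of this kind \cite{SB,HB,HS}. Bresson, Laurent, Uminsky and von Brecht \cite{BLUV} proposed a steepest descent algorithm for $E$ and proved that its accumulation points are critical. They also observed that it separates the two moons dataset from most initial data. In this work we ask what the algorithm does from most initial data on other graphs.

The available guarantees do not answer this question. They concern the global minimizer \cite{GSBLB}, initial data close to a local minimizer \cite{BLUV2,BLUV3}, or the improvement of an input that is already well correlated with a good cut \cite{AL}. Random starts have been analyzed for other clustering methods, such as averaging \cite{BCNPT}, variational inference \cite{SWM} and the 2-Choices dynamics \cite{CNS}. We know of no comparable result for total variation clustering.

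\subsection{The Algorithm and Its Labels}

Fix $c>0$ and a unit vector $f^0$ of mean zero. The \emph{labels} at step $k$ are given by $S_k=\{i:f^k_i>0\}$. Set $v_S=P_0(\chi_S-\chi_{S^c})$ and $\lambda_k=E(f^k)$. The algorithm of \cite{BLUV}, with the admissible choice $\mathrm{sign}(0)=-1$, reads
\begin{equation}\label{algo}
g^k=f^k+c\,v_{S_k},\qquad
h^k=\arg\min_u\Big\{T(u)+\frac{\lambda_k}{2c}\|u-g^k\|_2^2\Big\},\qquad
f^{k+1}=\frac{h^k}{\|h^k\|_2}.
\end{equation}
We will see that $S_k$ is eventually equal to a set $S_\infty$, the output. A run is \emph{frozen} if $S_k=S_0$ for all $k$. A \emph{random start} is a vector $f^0$ drawn uniformly from the unit vectors of mean zero. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{All or Nothing}

Suppose that the degrees $d_i=w(i,V)$ satisfy $|d_i-D|\le\Delta$, and put
$$
\rho=\Delta+\sqrt{D\log n}.
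$$
The labels of a random start have ratio cut $D+O(\rho)$. In section 2 we prove that, with high probability,
$$
\text{either the run is frozen}\qquad\text{or}\qquad\RC(S_\infty)\le C\rho,
$$
where $C$ depends only on $c$. Nothing else is assumed about the graph. Thus, when $\rho=o(D)$, one change of label forces the algorithm to remove all but a vanishing fraction of the energy. It passes by every local minimum of intermediate quality.

In section 3 we show that both terms of $\rho$ are needed. We then show that a run which is not frozen splits no well separated cluster, and we compute the probability of freezing. For the planted partition model with edge probabilities $p\gg(\log n)/n$ and $q\sim tp/\sqrt n$, the algorithm returns the planted partition with limiting probability $\Prob(|\mathcal N|>t)$, where $\mathcal N$ is a standard Gaussian. Otherwise it returns its initial labels. The scale $n^{-1/2}$ also occurs in \cite{CNS}, as a sufficient condition for approximate recovery with constant probability. The underlying comparison between a random surplus and a boundary goes back to Imry and Ma \cite{IM}.

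Our results are informative when the degrees are nearly equal and much larger than $\log n$. They do not cover the ten nearest neighbor graph used in \cite{BLUV}.

\section{The Dichotomy}

For $u\in\real^n$ and $X\subset V$ write $u(X)=\sum_{i\in X}u_i$. For nonempty $X$ define the Cheeger constant
$$
\kappa(X)=\min_{\emptyset\neq K\subset X}\frac{\cut(K)}{|K|}.
$$
A small value of $\kappa(S_k)$ means that some region with a small boundary carries only positive labels. We will show that a change of label creates such a region, that such regions persist, and that a region of one sign forces a region of the other.

\begin{definition}[Critical cuts]
A set $\emptyset\ne S\subsetneq V$ is critical if
\begin{equation}\label{crit}
\cut(X)\ge E(\chi_S)\,v_S(X)=\cut(S)\Big(\frac{|X\cap S|}{|S|}-\frac{|X\setminus S|}{|S^c|}\Big)\quad\text{for all }X\subset V.
\end{equation}
\end{definition}

This says that $S$ is optimal for the quotient of Andersen and Lang \cite{AL} with reference set $S$. It is equivalent to
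\begin{equation}\label{crit2}
\kappa(S)=\cut(S)/|S|\quad\text{and}\quad\kappa(S^c)=\cut(S)/|S^c|.
\end{equation}
Indeed, \eqref{crit2} is \eqref{crit} for $X\subset S$ and for $X\supset S$, and the general case follows from the submodular inequality $\cut(X)+\cut(S)\ge\cut(X\cap S)+\cut(X\cup S)$.

We use the following facts from \cite[Lemmas 1 and 2]{BLUV}: the iterates are nonzero and have mean zero, $\lambda_k$ is nonincreasing with a limit $\lambda_\infty>0$, and $\|h^k-f^k\|_2\to0$. Define
$$
\alpha_k=\frac{2\lambda_k|S_k^c|}{n},\qquad\beta_k=\frac{2\lambda_k|S_k|}{n},\qquad
\phi^k=\frac{\lambda_k}{c}f^k,\qquad\psi^k=\lambda_kv_{S_k}+\phi^k.
$$
Then $\psi^k=\alpha_k+\phi^k\ge\alpha_k$ on $S_k$, and $\psi^k=-\beta_k+\phi^k\le-\beta_k$ on $S_k^c$. The optimality condition in \eqref{algo} is $y^k:=\psi^k-\frac{\lambda_k}{c}h^k\in\partial T(h^k)$. Hence $\langle y^k,u\rangle\le T(u)$ for all $u$, with equality at $u=h^k$. By the coarea formula,
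\begin{equation}\label{level}
y^k(X)\le\cut(X)\ \text{ for all }X,\quad\text{with equality on the upper level sets of }h^k.
\end{equation}

\subsection{Estimates}

The first lemma collects consequences of the standard level set description of total variation minimization \cite{Ch}.

\begin{lemma}[Elementary properties of the labels]\label{basic}\
\begin{enumerate}
\item We have $\|h^k\|_2\ge1$. The sets $S_{k+1}=\{h^k>0\}$ and $\{h^k\ge0\}$ both minimize $J_k(X)=\cut(X)-\psi^k(X)$, and
\begin{align}
\cut(S_{k+1})&\le\cut(S_k)-\alpha_k|S_k\setminus S_{k+1}|-\beta_k|S_{k+1}\setminus S_k|,\label{mono}\\
\cut(S_{k+1})&\le\alpha_k|S_{k+1}|+\phi^k(S_{k+1}).\label{empty}
\end{align}
\item The sets $S_k$ are eventually equal to a critical set $S_\infty$, and $\lambda_\infty=E(\chi_{S_\infty})$.
\item If $f^0$ has no zero entry, then the run is frozen if and only if $S_0$ is critical.
\end{enumerate}
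\end{lemma}
\begin{proof}
(1.) We have $\langle h^k,f^k\rangle=1+c\|f^k\|_1-\frac{c}{\lambda_k}\langle y^k,f^k\rangle\ge1$, so $\|h^k\|_2\ge1$. Next,
$J_k(X)=[\cut(X)-y^k(X)]-\frac{\lambda_k}{c}h^k(X)$, and both sets minimize both terms. Comparing $S_{k+1}$ with $S_k$ and with $\emptyset$ gives \eqref{mono} and \eqref{empty}.

(2.) By \eqref{mono} each change of $S_k$ strictly lowers the cut, so there are finitely many changes. Then $y^k\to\lambda_\infty v_{S_\infty}$. We pass to the limit in \eqref{level}, which is an equality at $X=S_\infty$.

(3.) One direction follows from (2.). Conversely, suppose that $S_k=S$ is critical and that $f^k$ has no zero entry. Put $\lambda=E(\chi_S)$. The coarea formula and \eqref{crit} give $T(f^k)\ge\lambda\langle v_S,f^k\rangle=\lambda\|f^k\|_1$, so $\lambda_k\ge\lambda$. Now
$$
J_k(X)=[\cut(X)-\lambda v_S(X)]-\big((\lambda_k-\lambda)v_S+\phi^k\big)(X).
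$$
The set $S$ minimizes the first term and is the only minimizer of the second. Thus $\{h^k>0\}=\{h^k\ge0\}=S$, and we conclude by induction.
\end{proof}

Since both level sets in (1.) are minimizers, the value chosen for $\mathrm{sign}(0)$ plays no further role. Each statement below therefore has a \emph{mirror image}, in which $f^k,S_k,\alpha_k,\beta_k$ are replaced by $-f^k,S_k^c,\beta_k,\alpha_k$.

Multiplying all weights by a constant does not change the iterates. In the next definition they are scaled so that the degrees are close to $2$. Let $W=(w_{i,j})$, $S=S_0$, $z=\chi_S-\chi_{S^c}$ and $Z=\mathrm{diag}(z)$.

\begin{definition}[Mixed initial data]
Let $0<\delta\le1/16$. We say that $f^0$ is $\delta$-mixed if, for all $i$ and $j$,
\begin{gather}
w_{i,j}\le\delta^2,\qquad|f^0_i|\le\delta,\qquad|w(i,S)-1|\le\delta,\qquad|w(i,S^c)-1|\le\delta,\label{mix1}\\
\|WZW\|\le\delta\quad\text{in the operator norm.}\label{mix2}
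\end{gather}
\end{definition}

In Lemmas \ref{fill}--\ref{nucl} we assume that $f^0$ is $\delta$-mixed, and $C$ denotes constants that depend only on $c$. We have $d_i\le3$, hence $\lambda_k\le3$. With $M_k=\max_if_i^k$ this gives
\begin{equation}\label{phi}
\phi^k_i\le3M_k/c,\qquad|\phi^k(X)|\le3\sqrt{|X|}/c.
\end{equation}
Moreover $\cut(X)\ge|X|(2-2\delta-\delta^2|X|)$, so
\begin{equation}\label{size}
X\ne\emptyset\ \text{ and }\ \cut(X)\le\tfrac74|X|\quad\Longrightarrow\quad|X|^{-1/2}\le3\delta.
\end{equation}

The next lemma shows that a set with a small boundary inside $S$ is one half of a set with a small boundary in the whole graph.

\begin{lemma}[Completion]\label{fill} Let $\eps\ge\delta$.
\begin{enumerate}
\item Let $R\subset S$ satisfy $w(R,S\setminus R)\le\eps|R|$, and set $R'=\{i\in S^c:w(i,R)>1/2\}$. Then $\big||R'|-|R|\big|\le C\eps|R|$ and $\cut(R\cup R')\le C\eps|R|$.
\item If $X$ contains a nonempty set $Q\subset S^c$ such that
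\begin{equation}\label{seed}
w(Q,S^c\setminus Q)+w(Q,S\setminus X)\le\eps|Q|,
\end{equation}
then $\kappa(X)\le C\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1.) Write $a\approx b$ if $|a-b|\le C\eps|R|$. Let $U=R\cup R'$ and $F=W\chi_R$, so that $0\le F\le1+\delta$. For $i\in R$ we have $|F_i-1|\le\delta+w(i,S\setminus R)$, and also $F(S\setminus R)\le\eps|R|$. Hence $\sum_S|F-\chi_R|\approx0$ and $\sum_SF^2\approx|R|$. By \eqref{mix2} and \eqref{mix1},
$$
\sum_{S^c}F^2=\sum_SF^2-\langle\chi_R,WZW\chi_R\rangle\approx|R|\approx w(R,S^c)=\sum_{S^c}F.
$$
On $S^c$ we have $|F-\chi_{R'}|\le2F|1-F|\le2F(1-F+2\delta)$. Summing, we obtain
\begin{equation}\label{close}
\|F-\chi_U\|_1\approx0.
\end{equation}
It follows that $w(R,U^c)=F(U^c)\approx0$ and $w(R',R)=F(R')\approx|R'|\approx F(S^c)\approx|R|$.

It remains to bound $w(R',U^c)$. Since $\|W\chi_{R'}\|_\infty\le2$ and $|R'|\le2F(S^c)\le3|R|$, \eqref{close} and \eqref{mix2} give
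$$
w(R',R)-w(R',R')=\langle W\chi_{R'},Z\chi_U\rangle\approx\langle\chi_{R'},WZW\chi_R\rangle\approx0.
$$
Therefore $w(R',U)\approx2|R'|\approx w(R',V)$, as required.

(2.) The mirror image of (1.) gives a set $U=Q\cup Q'$ with $\cut(U)\le C\eps|Q|$. By the definition of $Q'$ we have $|U\setminus X|\le2w(Q,S\setminus X)\le2\eps|Q|$. Hence $\cut(U\cap X)\le\cut(U)+3|U\setminus X|\le C\eps|U\cap X|$.
\end{proof}

\begin{lemma}[One step]\label{step}\
\begin{enumerate}
\item If $\alpha_k>\kappa(S_k)$ then $\kappa(S_{k+1})\le\kappa(S_k)$. In all cases $\kappa(S_{k+1})\le\kappa(S_k)+3M_k/c$.
\item If $\kappa(S_k)\le3/2$ then $M_{k+1}\le\max(M_k,C_1\delta)$, where $C_1=36(2+1/c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K\subset S_k$ attain $\kappa(S_k)$, and put $X=S_{k+1}$.

(1.) By the minimality of $J_k(X)$ and submodularity,
$$
\alpha_k|K\setminus X|\le\cut(X\cup K)-\cut(X)\le\cut(K)-\cut(K\cap X)\le\kappa(S_k)|K\setminus X|.
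$$
If $\alpha_k>\kappa(S_k)$ this forces $K\subset X$. If $\alpha_k\le\kappa(S_k)$ we use \eqref{empty} and \eqref{phi}.

(2.) Let $Y$ be the set on which $h^k$ is maximal. By \eqref{level},
\begin{equation}\label{top}
0\le\frac{\cut(Y)}{|Y|}\le\alpha_k+\frac{\lambda_k}{c}\big(M_k-\max h^k\big).
\end{equation}
Suppose that $\alpha_k\le7/4$. If $\max h^k\le M_k$, then $M_{k+1}\le M_k$ because $\|h^k\|_2\ge1$. Otherwise \eqref{top} and \eqref{size} give $M_{k+1}\le|Y|^{-1/2}\le3\delta$.

Suppose that $\alpha_k>7/4$. By \eqref{level}, $\frac{\lambda_k}{c}h^k(K)\ge\alpha_k|K|-\cut(K)\ge|K|/4$. Using \eqref{size} we get $\|h^k\|_2\ge c\sqrt{|K|}/12\ge c/(36\delta)$. Since \eqref{top} gives $\max h^k\le1+2c$, we obtain $M_{k+1}\le C_1\delta$.
\end{proof}

\subsection{Proof of the dichotomy}

Lemma \ref{step} allows $\kappa(S_k)$ to grow slightly at each step. We first show that these errors cannot accumulate, however long the run.

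\begin{lemma}[Persistence]\label{persist}
Let $\eps\ge\delta$ be small enough in terms of $c$. If $\kappa(S_j)\le\eps$ and $M_j\le\eps$ for some $j$, then $\kappa(S_\infty)\le C\eps$.
\end{lemma}
\begin{proof}
Put $\mu=3C_1\eps/c$ and $\theta=2(\eps+\mu)$. We may assume $\theta+\mu\le3/2$. Since $\kappa(S_\infty)\le2\lambda_\infty$, we may also assume $\lambda_\infty>\theta+\mu$. We claim that for all $k\ge j$ we have $3M_k/c\le\mu$, and that one of the following holds:
$$
\text{(a) }\ \kappa(S_k)\le\eps;\qquad\qquad\text{(b) }\ \kappa(S_k)\le\theta+\mu\ \text{ and }\ \cut(S_k)\le\theta n/2.
$$
Assume the claim for $k$. Lemma \ref{step}(2.) gives the bound on $M_{k+1}$.

Suppose that (a) holds. If $\alpha_k>\eps$ it continues to hold, by Lemma \ref{step}(1.). Otherwise \eqref{empty} gives $\cut(S_{k+1})\le\theta|S_{k+1}|/2$, which implies (b).

Suppose that (b) holds. The bound on the cut persists by \eqref{mono}. If $|S_k|\ge n/2$, then $\kappa(S_k)\le\theta$, so $\kappa(S_{k+1})\le\theta+\mu$. If $|S_k|<n/2$, then $\alpha_k>\lambda_k>\kappa(S_k)$, so $\kappa(S_{k+1})\le\kappa(S_k)$.
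\end{proof}

\begin{lemma}[Creation of a positive region]\label{nucl}
There is a constant $L=L(c)$ such that the following holds when $\delta$ is small enough in terms of $c$. If for some $k$
\begin{equation}\label{trigger}
S_{k+1}\not\subset S\qquad\text{or}\qquad\beta_k<1-L\delta,
\end{equation}
then $\kappa(S_\infty)\le C\delta$.
\end{lemma}
\begin{proof}
We will choose a constant $L'$, then $L\ge L'$, and finally take $\delta$ small; in particular $L\delta\le1/2$. Until the last paragraph, the constants $C,C_2,C_3$ do not depend on $L$ or $L'$. Let $\tau$ be the first index satisfying \eqref{trigger}, so that $S_\tau\subset S$.

\emph{The state at time $\tau$.} For all $k$ we have
$$
\cut(S_k)\le(1+\delta)|S_k|+3\sqrt n/c.
$$
This holds for $k=0$ by \eqref{mix1}. It passes from $k$ to $k+1$ by \eqref{mono} if $\alpha_k\ge1+\delta$, and by \eqref{empty} and \eqref{phi} otherwise. For $k<\tau$ we have $\beta_k\ge1/2$, hence $|S_k|\ge n/12$. Since $n^{-1/2}\le\|f^0\|_\infty\le\delta$, we get $\kappa(S_k)\le1+C\delta$ for $k<\tau$, as well as for $k=0$. Lemma \ref{step} now gives, in this order,
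\begin{equation}\label{state}
M_\tau\le C_1\delta,\qquad\kappa(S_\tau)\le1+C\delta,\qquad M_{\tau+1}\le C_1\delta.
\end{equation}

\emph{Two inequalities.} For any set $Y$ put $Y_+=Y\cap S$ and $Y_-=Y\setminus S$. By \eqref{mix1},
$$
w(Y_+,Y^c)\ge w(Y_+,S^c)-w(Y_-,S)\ge|Y_+|-|Y_-|-\delta|Y|,
$$
and likewise $w(Y,S\setminus Y)\ge w(Y_-,S)-w(Y_+,S^c)\ge|Y_-|-|Y_+|-\delta|Y|$. Both left hand sides are nonnegative. Hence, for every $a\in[0,1]$,
\begin{align}
\cut(Y)&\ge w(Y_-,Y^c)+a(|Y_+|-|Y_-|)-\delta|Y|,\label{star1}\\
\cut(Y)&\ge w(Y,S^c\setminus Y)+a(|Y_-|-|Y_+|)-\delta|Y|.\label{star2}
\end{align}
Let $X=S_{\tau+1}$, and drop the index $\tau$ from $\alpha,\beta,\phi,\psi,J$. In each of three cases we find a set $Q$ as in \eqref{seed}. Note that for $Q=X_-$ the left hand side of \eqref{seed} equals $w(X_-,X^c)$.

\emph{Case 1: $\beta\ge1-L\delta$.} Then $X_-\ne\emptyset$ by \eqref{trigger}. The inequality $J(X)\le J(X_+)$ gives $w(X_-,X^c)-w(X_-,X_+)\le-\beta|X_-|$. Thus $w(X_-,X^c)\le(L+1)\delta|X_-|$, and we take $Q=X_-$.

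\emph{Case 2: $\beta<1-L\delta$ and $\alpha>\beta+L'\delta$.} Let $R\subset S_\tau$ attain $\kappa(S_\tau)$. By \eqref{state}, $w(R,S\setminus R)=\cut(R)-w(R,S^c)\le C\delta|R|$. Lemma \ref{fill} gives $U=R\cup R'$ with $\cut(U)\le C\delta|R|$ and $|R|/2\le|R'|\le2|R|$. Put $Y=U\setminus X$. From $J(X)\le J(X\cup Y)$ we obtain
$$
\psi(Y)\le\cut(Y)-2w(Y,X)\le\cut(Y)-2w(Y,U\setminus Y)\le2\,\cut(U)-\cut(Y).
$$
Here $\psi(Y)=\alpha|Y_+|-\beta|Y_-|+\phi(Y)$. Moreover $|\phi(Y)|\le C\sqrt{|R|}\le C\delta|R|$, by \eqref{phi} and by \eqref{size} applied to $R$. We insert \eqref{star2} with $a=\beta+L'\delta\le\min(\alpha,1)$ and find
$$
w(Y,S^c\setminus Y)+L'\delta|Y_-|\le C_2\delta|R|.
$$
Choose $L'=4C_2$. Then $Q=R'\setminus Y=R'\cap X$ has at least $|R|/4$ elements. Both $S^c\setminus Q$ and $S\setminus X$ lie in $Y\cup U^c$. The left hand side of \eqref{seed} is therefore at most $w(S^c\setminus Y,Y)+\cut(U)\le C\delta|Q|$.

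\emph{Case 3: $\beta<1-L\delta$ and $\alpha\le\beta+L'\delta$.} From $J(X)\le0$, \eqref{phi} and \eqref{state},
$$
\cut(X)\le(\alpha+C\delta)|X_+|-\beta|X_-|\le\beta(|X_+|-|X_-|)+(L'+C)\delta|X|.
$$
We compare this with \eqref{star1}, first for $a=\beta$ and then for $a=1$:
$$
w(X_-,X^c)\le(L'+C_3)\delta|X|,\qquad(1-\beta)(|X_+|-|X_-|)\le(L'+C_3)\delta|X|.
$$
Choose $L=2(L'+C_3)$. The second inequality gives $|X_-|\ge|X|/4>0$. The first then gives $w(X_-,X^c)\le2L\delta|X_-|$, and we take $Q=X_-$.

In all cases Lemma \ref{fill}(2.) yields $\kappa(S_{\tau+1})\le C\delta$. By \eqref{state}, Lemma \ref{persist} applies with $j=\tau+1$.
\end{proof}

We now turn to random starts. Such a start has the form $P_0\xi/\|P_0\xi\|_2$, where $\xi$ is a standard Gaussian vector. It has no zero entry, and $\|f^0\|_\infty\le2\sqrt{(\log n)/n}$ with high probability. Given its size, $S_0$ is uniformly distributed. Since $m(\xi)=O_\Prob(n^{-1/2})$, we have $|S_0|=n/2+O_\Prob(\sqrt n)$. Let $\Prob_*$ be the law under which the signs $z_i$ are independent and fair. For large $n$ it gives mass at least $n^{-3}$ to each size within $\sqrt{n\log n}$ of $n/2$. Hence, uniformly over families $\mathcal E$ of sets,
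\begin{equation}\label{transfer}
\Prob(S_0\in\mathcal E)\le n^3\,\Prob_*(S_0\in\mathcal E)+o(1).
\end{equation}

\begin{theorem}[All or nothing]\label{main}
For each $c>0$ there is a constant $C$ with the following property. Consider any connected graph with weights in $[0,1]$ and $|d_i-D|\le\Delta$, and put $\rho=\Delta+\sqrt{D\log n}$. With high probability, uniformly over such graphs, a random start satisfies:
\begin{enumerate}
\item $|\RC(S_0)-D|\le C\rho$.
\item Either the run is frozen, or $\RC(S_\infty)=2\lim_kE(f^k)\le C\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\delta=\Delta/D+C_0\sqrt{(\log n)/D}$, where $C_0$ is a large absolute constant. Every ratio cut is at most $2(D+\Delta)$, so we may assume that $\delta$ is small in terms of $c$. In particular $D\le2n$. Multiply the weights by $2/D$. The degrees become $2\pm2\Delta/D$, we have $\|W\|\le3$, and the columns $w_j$ of $W$ satisfy $\|w_j\|_2^2\le6/D$.

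We check that $f^0$ is $\delta$-mixed with high probability. The first two conditions in \eqref{mix1} are clear. Since $w(i,S)$ and $w(i,S^c)$ equal $\frac12(d_i\pm\langle w_i,z\rangle)$, the other two follow from Hoeffding's inequality and \eqref{transfer}. For symmetric $n\times n$ matrices $N_j$, \cite[Theorem 4.1]{Tr} states that
$$
\Prob_*\Big(\Big\|\sum_jz_jN_j\Big\|\ge t\Big)\le2ne^{-t^2/(2\sigma^2)},\qquad\sigma^2=\Big\|\sum_jN_j^2\Big\|.
$$
We apply this to $WZW=\sum_jz_jw_jw_j^T$, for which $\sigma^2\le(6/D)\|W\|^2\le54/D$. With \eqref{transfer} this gives \eqref{mix2}.

(1.) By \eqref{mix1}, the rescaled ratio cut of $S_0$ is within $2\delta$ of $2$.

(2.) Suppose that some label changes. By symmetry we may assume that a vertex of $S^c$ becomes positive. Lemma \ref{nucl} gives $\kappa(S_\infty)\le C\delta$. By Lemma \ref{basic}(2.) and \eqref{crit2},
$$
\alpha_k\to\frac{\cut(S_\infty)}{|S_\infty|}=\kappa(S_\infty)<1-L\delta.
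$$
The mirror image of Lemma \ref{nucl} therefore applies as well, and $\kappa(S_\infty^c)\le C\delta$. By \eqref{crit2}, $\RC(S_\infty)=\kappa(S_\infty)+\kappa(S_\infty^c)\le C\delta$. It remains to undo the scaling.
\end{proof}

\section{Examples}

We return to unscaled weights and consider sequences of graphs with $\rho=o(D)$. By Theorem \ref{main}, if every ratio cut exceeds $C\rho$, then the run is frozen with high probability. In the other direction, \eqref{crit} with $X=A$ and $X=A^c$ shows that, with high probability, a frozen run satisfies
\begin{equation}\label{test}
|\langle z,P_0\chi_A\rangle|\le(2+o(1))\,\cut(A)/D\quad\text{for all }A\subset V.
\end{equation}

\subsection{Sharpness of the bound}

If all pairs of vertices have weight at least $q$, then every ratio cut is at least $qn$. In both examples below $qn$ is of order $\rho$ and, with high probability, the run is not frozen. So neither term of $\rho$ can be reduced by more than a constant factor.

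First take $n/N$ cliques of size $N$, where $\log n\ll N\le\sqrt n$, and give all other pairs the weight $q=\sqrt{N\log n}/(10n)$. Then $\Delta=0$ and $D\sim N$. By \eqref{test}, a frozen run has $z(A)\le0.4\sqrt{N\log n}$ for every clique $A$. Under $\Prob_*$ the cliques violate this independently, each with probability $n^{-0.08+o(1)}$, and there are at least $\sqrt n$ of them. We conclude by \eqref{transfer}.

Next take two groups of $n/2$ vertices with inner weights $1$ and $1-\eta$, and give all other pairs the weight $q=\eta/20$. Here $\sqrt{(\log n)/n}\ll\eta\ll1$, so $\rho\sim\Delta\sim\eta n/4$. Let $d$ be the degree in the second group and let $R$ be the part of $S$ in that group. With high probability $w(i,S^c)=d_i/2+o(\eta n)$ for all $i$ and $|R|\sim|S|/2$. Then
$$
\frac{\cut(R)}{|R|}\le\frac d2+\frac{\eta n}{40}+o(\eta n),\qquad\frac{\cut(S)}{|S|}=\frac d2+\frac{\eta n}{8}+o(\eta n),
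$$
so $S$ violates \eqref{crit2}.

\subsection{Well separated clusters}

Partition $V$ into clusters $A_1,\ldots,A_r$, each with at least two vertices. Suppose that
$$
w(Y,A_s\setminus Y)\ge\gamma|Y|\ \text{ for }Y\subset A_s,\ |Y|\le|A_s|/2,\qquad w(i,A_s^c)\le\ell\ \text{ for }i\in A_s.
$$
We call the clusters \emph{well separated} if $\ell+\rho=o(\gamma)$. Since $\gamma\le D+\Delta$, this implies $\ell+\rho=o(D)$.

\begin{theorem}[Exact recovery and its probability]\label{clusters}
Fix $c>0$, assume that the clusters are well separated, and use a random start.
\begin{enumerate}
\item With high probability, either the run is frozen or $S_\infty$ is a union of clusters.
\item Assume also that $r$ is fixed, that each cluster has size of order $n$, and that each has mean degree $D+o(D/\sqrt n)$. Then, for a standard Gaussian vector $\xi$,
$$
\Prob(\text{frozen})=\Prob\big(D\,|\langle\xi,P_0\chi_\Omega\rangle|\le\cut(\Omega)\text{ for every union of clusters }\Omega\big)+o(1).
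$$
In particular, for $r=2$ the output is exactly the partition $\{A_1,A_2\}$ with probability
$$
\Prob\bigg(|\mathcal N|>\frac{\cut(A_1)}{D\sqrt{|A_1||A_2|/n}}\bigg)+o(1).
$$
\end{enumerate}
\end{theorem}
\begin{proof}
(1.) Suppose that $S_\infty$ splits a cluster, and let $Y$ be the smaller of the two pieces. Changing the labels of $Y$ lowers the cut by at least $(\gamma-\ell)|Y|$. By \eqref{crit} it lowers the cut by at most $\RC(S_\infty)|Y|$. Thus $\RC(S_\infty)\ge\gamma-\ell\gg\rho$, and the run is frozen by Theorem \ref{main}.

(2.) We work on the event that $f^0$ is mixed. For $R\subset S$ put
$$
H(R)=\cut(R)-\frac{\cut(S)}{|S|}|R|=w(R,S\setminus R)+\sum_{i\in R}\Big(w(i,S^c)-\frac{\cut(S)}{|S|}\Big).
$$
By Lemma \ref{basic}(3.) and \eqref{crit2}, the run is frozen exactly when $H$ and its mirror image are nonnegative.

We claim that each minimizer $R$ of $H$ has the form $\Omega\cap S$, with $\Omega$ a union of clusters. Otherwise $R$ splits some $A_s\cap S$; let $Y$ be the smaller piece. The terms of the last sum are $O(\rho)$. Comparing $R$ with its symmetric difference with $Y$ gives $w(Y,(A_s\cap S)\setminus Y)\le(\ell+C\rho)|Y|$, hence $w(Y,S\setminus Y)\le(2\ell+C\rho)|Y|$. Lemma \ref{fill}(1.) provides a set $U$ with $U\cap S=Y$ and $\cut(U)\le C(\ell+\rho)|Y|$. But $A_s\cap U$ and $A_s\setminus U$ both have at least $|Y|$ elements, so $\cut(U)\ge\gamma|Y|$. This contradiction proves the claim.

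It remains to evaluate $H(\Omega\cap S)$. Write $\simeq$ for equality up to $o_\Prob(D\sqrt n)$. For a deterministic vector $u$, exchangeability gives $\mathbb E\langle P_0u,z\rangle^2\le2\|u\|_2^2$. As $m(z)=O_\Prob(n^{-1/2})$, we get $\langle u,z\rangle=O_\Prob(\|u\|_2)$. So $\langle u,z\rangle\simeq0$ whenever $\|u\|_\infty=o(D)$. For a deterministic matrix $N$ with zero diagonal, the Hanson--Wright inequality \cite{RV} states that
$$
\Prob_*(|\langle z,Nz\rangle|>t)\le2\exp\big(-C^{-1}\min(t^2/\|N\|_F^2,\ t/\|N\|)\big).
$$
If $|N_{i,j}|\le w_{i,j}$, then $\|N\|_F^2\le2nD$ and $\|N\|\le2D$. By \eqref{transfer}, with high probability $|\langle z,Nz\rangle|\le C(\sqrt{nD\log n}+D\log n)$, so $\langle z,Nz\rangle\simeq0$.

Put $G(\Omega)=\sum_{i\in\Omega\cap S}(w(i,S^c)-D/2)$. The two estimates above give
\begin{align*}
4w(\Omega\cap S,S\setminus\Omega)&=\sum_{i\in\Omega,\,j\notin\Omega}w_{i,j}(1+z_i)(1+z_j)\simeq\cut(\Omega),\\
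4G(\Omega)&=\sum_{i\in\Omega}(1+z_i)\big(d_i-D-(Wz)_i\big)\simeq-\langle W\chi_\Omega,z\rangle\simeq-D\,z(\Omega).
\end{align*}
In the second line we used the assumption on mean degrees and $\|W\chi_\Omega-D\chi_\Omega\|_\infty\le\Delta+\ell$. Since $|\Omega\cap S|/|S|=|\Omega|/n+o_\Prob(1)$,
$$
4H(\Omega\cap S)=4w(\Omega\cap S,S\setminus\Omega)+4G(\Omega)-4\frac{|\Omega\cap S|}{|S|}G(V)\simeq\cut(\Omega)-D\langle z,P_0\chi_\Omega\rangle.
$$
The mirror image has $-z$ in place of $z$. For $\Omega=\emptyset$ and $\Omega=V$ both sides vanish identically.

We may pass to a subsequence along which all $|A_s|/n$ converge. By the central limit theorem for sampling without replacement, the variables $n^{-1/2}\langle z,P_0\chi_\Omega\rangle$ have the same joint Gaussian limit as the variables $n^{-1/2}\langle\xi,P_0\chi_\Omega\rangle$. For $\Omega\ne\emptyset,V$ the limiting variance $\lim|\Omega||\Omega^c|/n^2$ is positive, so the error terms change the probability by $o(1)$. The formula for $r=2$ follows from (1.), because with high probability $S_0$ is not a cluster.
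\end{proof}

In the planted partition model, $V$ consists of two blocks of size $n/2$. Edges of weight one are drawn independently, with probability $p$ inside a block and $q\le p$ between the blocks.

\begin{corollary}[Planted partition]
Assume that $np/\log n\to\infty$, $n^2q\to\infty$ and $\sqrt n\,q/p\to t\in[0,\infty]$. For each fixed $c>0$, a random start returns the planted partition with probability tending to $\Prob(|\mathcal N|>t)$, and returns its initial labels with probability tending to $\Prob(|\mathcal N|\le t)$.
\end{corollary}
\begin{proof}
Let $D$ be the expected degree. The following bounds hold with high probability, by Chernoff's inequality and a union bound. The graph is connected and $\Delta=O(\sqrt{D\log n})$. Passing to a subsequence, we may assume that $q/p$ converges. If the limit is positive, then $t=\infty$ and every ratio cut is at least $qn/2\gg\rho$, so the run is frozen by Theorem \ref{main}. If the limit is zero, we may take $\gamma=np/8$ and $\ell=O(qn+\log n)=o(\gamma)$. The mean degree of each block is $D+O_\Prob(\sqrt{D/n})$, the planted cut has weight $(1+o(1))qn^2/4$, and $D\sim np/2$. We apply Theorem \ref{clusters} conditionally on the graph.
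\end{proof}

At these densities the planted partition can be recovered efficiently for every fixed ratio $q/p<1$ \cite{MNS}. From a random start, steepest descent needs $q/p=O(n^{-1/2})$, and far above this scale it does not change a single label.

\end{document}
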